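\documentclass{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\den}{\mathsf{p}}

\begin{document}

\title[Exact Berry--Esseen rates for $N$-vector models]{Lower bounds and exact Berry--Esseen rates for the ordered phase of the mean-field classical $N$-vector models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60F05; Secondary 82B20}
\keywords{Kolmogorov distance, Lower bound, Non-uniform bound, Mean-field classical $N$-vector model, Saddlepoint method}

\begin{abstract}
Th\`anh and Tu proved a non-uniform Berry--Esseen bound of order $n^{-1/2}$ for the squared length of the sum of $n$ spins in the mean-field classical $N$-vector model at inverse temperature $\beta>N$. This paper shows how far that bound can be improved. For all $n$ above an absolute constant, all $N\ge2$ and all $\beta>N$, we determine, up to absolute constant factors, the Kolmogorov distance from this statistic to the nearest normal law. For $N\ge3$, its infimum over $\beta>N$ has order $N^{-1}n^{-2/3}$, and this order is reached at a point where $\beta/N-1$ has order $n^{-1/3}$. For $N=2$, the infimum has order $n^{-1/2}$. As applications, we show that the best constant in the bound with weight $(1+|z|)^p$, $p\ge1$, is $N^{p/2}\beta/(\beta-N)$ up to factors depending on $p$, and we find the largest admissible Gaussian weight for fixed $N$ and $\beta$.
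\end{abstract}

\maketitle

\section{Introduction and the main result}\label{sec.intro}

Let $N\ge2$, and let $\mu$ be the uniform distribution on the unit sphere of $\R^N$. In the \textit{mean-field classical $N$-vector model} at inverse temperature $\beta$, the spins $\sigma_1,\dots,\sigma_n$ have a joint density with respect to $\mu^{\otimes n}$ which is proportional to
\[
\exp\left(\frac{\beta}{2n}|S_n|^2\right),\qquad S_n=\sigma_1+\dots+\sigma_n.
\]
The values $N=2$ and $N=3$ give the $XY$ and Heisenberg models. We work in the ordered phase $\beta>N$. Put
\[
\psi(x)=\int e^{x\langle e_1,\sigma\rangle}\mu(\mathrm{d}\sigma),\qquad f(x)=\frac{\psi'(x)}{\psi(x)}=\frac{I_{N/2}(x)}{I_{N/2-1}(x)},
\]
where $I_\nu$ is the modified Bessel function. The function $f$ increases from $0$ to $1$ on $[0,\infty)$ and solves the Riccati equation
\begin{equation}\label{riccati}
f'(x)=1-f(x)^2-(N-1)f(x)/x.
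\end{equation}
Let $b$ be the positive root of $b=\beta f(b)$, and set
\[
W_n=\sqrt n\left(\frac{\beta^2|S_n|^2}{n^2b^2}-1\right),\qquad B^2=\frac{4\beta^2f'(b)}{(1-\beta f'(b))b^2}.
\]

The asymptotic normality of $W_n/B$ is due to Kirkpatrick and Meckes \cite{KM} for $N=3$ and to Kirkpatrick and Nawaz \cite{KN} for general $N$, with rate $(\log n/n)^{1/4}$ in the bounded Lipschitz distance. The rate $n^{-1/2}$ in the Kolmogorov distance was obtained by Shao and Zhang \cite{SZ} for $N=3$ and by Th\`anh and Tu \cite{TT19} for all $N$. These works use Stein's method of exchangeable pairs. To our knowledge, the strongest result so far is Theorem 3.1 of \cite{TT25}, recalled next. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

\begin{theorem}[Th\`anh and Tu \cite{TT25}]\label{thm.TT}
If $p\ge1$ and $\beta>N$, then for all $n$ and $z$,
\begin{equation}\label{TT}
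|\PP(W_n/B\le z)-\Phi(z)|\le\frac{C(N,\beta,p)}{(1+|z|)^p\sqrt n}.
\end{equation}
\end{theorem}

There are three ways in which one might improve \eqref{TT}: a faster rate, perhaps with another normalization or at a suitable temperature; a smaller constant; and a heavier weight in $z$. We find the limit of each. To allow for every normalization, define
\[
d(X)=\inf_{u\in\R,\ v>0}\ \sup_{z\in\R}\left|\PP\left(\frac{X-u}{v}\le z\right)-\Phi(z)\right|.
\]
The distance from the critical point is measured by
\[
\theta=\theta(\beta)=1-\frac N\beta+\frac1{\sqrt n}.
\]
The relation $x\asymp y$ means that $x/y$ lies between two positive \emph{absolute} constants, and the constants in $O(\cdot)$ are absolute as well. Thus $N$ and $\beta$ may depend on $n$ in any way in our main theorem.

\begin{theorem}\label{thm.main}
There is an absolute constant $n_0$ such that the following statements hold for all $n\ge n_0$.

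{\rm(i)} Let $N\ge3$. There is a number $\hat\beta=\hat\beta(n,N)>N$ with
\begin{equation}\label{betahat}
\frac{\hat\beta}{N}=1+\left(\frac{(N-2)(N+4)}{(N+2)(N+8)\,n}\right)^{1/3}+O(n^{-2/3})
\end{equation}
such that, with $\hat\theta=\theta(\hat\beta)$, we have for all $\beta>N$
\begin{equation}\label{main3}
d(W_n)\asymp\frac1{\sqrt{nN}}\left|1-\frac{\hat\theta^3}{\theta^3}\right|+\frac1{Nn^2\theta^4}.
\end{equation}
Moreover, there are absolute constants $c,C>0$ such that for all $z\in\R$,
\begin{equation}\label{standardized}
\left|\PP\left(\frac{W_n-\E W_n}{\sqrt{\operatorname{Var}W_n}}\le z\right)-\Phi(z)\right|\le C\,d(W_n)\,e^{-c|z|}.
\end{equation}

{\rm(ii)} Let $N=2$. Then for all $\beta>2$,
\begin{equation}\label{main2}
d(W_n)\asymp n^{-1/2}+\Phi(-\sqrt n/B).
\end{equation}

In particular,
\begin{equation}\label{barrier}
\inf_{\beta>N}d(W_n)\asymp
\begin{cases}
N^{-1}n^{-2/3}&\text{if }N\ge3,\\
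n^{-1/2}&\text{if }N=2.
\end{cases}
\end{equation}
\end{theorem}

For fixed $N$ and $\beta$, no normalization improves the order $n^{-1/2}$ in \eqref{TT}. In the $XY$ model this remains true when $\beta>2$ varies with $n$. For $N\ge3$ it does not: the inverse temperature $\hat\beta$ gives the rate $N^{-1}n^{-2/3}$, and no $\beta>N$ gives a faster one. Note that $\hat\beta$ lies far outside the critical window $\beta/N-1=O(n^{-1/2})$. The skewness produced by the rate function turns out to have the same sign throughout the ordered phase. The skewness produced by the volume of spheres in $\R^N$ has the opposite sign and is absent for $N=2$. The two cancel at $\hat\beta$.

We give two applications to the normalization $W_n/B$. The first determines the order of the weighted error in \eqref{TT} for $n\ge n_0$, and shows that the best constant $C(N,\beta,p)$ is $N^{p/2}\beta/(\beta-N)$ up to factors depending only on $p$. The second shows that, for fixed $N$ and $\beta$, the weight $(1+|z|)^p$ can be replaced by $e^{\gamma z^2/2}$ exactly when $\gamma\le B^2(2\log\psi(b)-b^2/\beta)$. This threshold is always less than $1$. All our results concern the $N$-vector model, and we make no claim about the general exchangeable pair inequality of \cite{TT25}.

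Berry--Esseen bounds with size-dependent temperature are known for the magnetization in Curie--Weiss models; see Eichelsbacher and L\"owe \cite{EL} and, for an annealed dilute model, Eichelsbacher \cite{Ei}. Jiang et al.\ \cite{JHL} quantify Gaussian limits of spin coordinates for large $N$ on periodic lattices. The principle that the third and fourth order terms together give the exact rate is familiar from independent sums (Hall \cite{Ha}) and Wiener chaos (Nourdin and Peccati \cite{NP}).

Our proof starts from the saddlepoint method of Daniels \cite{Da}, which is classical in fixed dimension \cite{Je}. The general error bounds of Tang and Reid \cite{TR} and Katsevich \cite{Ka} in growing dimension need at least that $N^2/n$ be small. We avoid such a restriction by showing that the correction factor, which need not be close to $1$, has no complex zeros nearby. As in Lee--Yang theory, this controls the derivatives of its logarithm.

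Below, $c$ and $C$ are positive absolute constants which may differ between occurrences. Dependence on a parameter is shown as in $C(p)$ or $\asymp_p$. The number $n_0$ is enlarged finitely many times, and we do not compute it. We write $\|\cdot\|$ for the supremum norm.

Section \ref{sec.proof} states four lemmas and derives Theorem \ref{thm.main} from them. Section \ref{sec.appl} contains the two applications. The lemmas are proved in Appendix \ref{sec.app}.

\section{Proof of main result}\label{sec.proof}

Set
\[
\nu=N/2,\qquad M=n\nu,\qquad \kappa=\beta/N>1,\qquad Q=|S_n|^2/n^2,
\]
so that the Gibbs weight is $e^{M\kappa Q}$. For $q\in[0,1)$, let $x\ge0$ solve $f(x)^2=q$, and define
\[
T(q)=\frac{Nf(x)}x,\qquad \Lambda(q)=Nf'(x),\qquad J(q)=\frac{xf(x)-\log\psi(x)}{\nu}.
\]
Here $T(0)=1$ and $T(1-)=0$. Differentiation gives $J'=1/T$ and $\nu J''=(1-xf'/f)/(4f^2f')$. Hence $q_*=b^2/\beta^2$ solves $J'(q_*)=\kappa$, and
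\begin{equation}\label{WQ}
\frac{W_n}B=\frac{Q-q_*}{s_*},\qquad s_*=(MJ''(q_*))^{-1/2},\qquad \frac{q_*}{s_*}=\frac{\sqrt n}B.
\end{equation}

The proof rests on four lemmas. The main point of the first is that $J'''$ is positive, with a lower bound independent of $N$.

\begin{lemma}\label{lem.J}
On $[0,1)$ we have $-2\le T'\le-1/2$ and
\[
J^{(k)}(q)\asymp(1-q)^{-k}\quad(k=2,3),\qquad |J^{(k)}(q)|\le C(1-q)^{-k}\quad(k=4,5).
\]
In particular, $q_*\asymp1-1/\kappa$ and $1-q_*\asymp1/\kappa$. Furthermore,
\begin{equation}\label{Jzero}
J''(0)=\frac{\nu}{\nu+1},\qquad J'''(0)=\frac{2\nu^2(\nu+4)}{(\nu+1)^2(\nu+2)}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem.density}
Let $n\ge n_0$. There is a smooth function $h$ on $[0,1)$, depending on $n$ and $N$ but not on $\beta$, with
\[
h'(q)\asymp\frac{\nu}{1-q},\qquad |h^{(k)}(q)|\le\frac{C\nu}{(1-q)^k}\quad(2\le k\le5),
\]
such that the density of $Q$ on $(0,1)$ is $(1+O(M^{-5}))e^{-V(q)}/\int_0^1e^{-V}$, where
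\[
V(q)=MJ(q)-h(q)-M\kappa q-(\nu-1)\log q.
\]
\end{lemma}

Put $A=MJ-h$. For $n\ge n_0$, the two lemmas give
\begin{equation}\label{A}
A^{(k)}(q)\asymp\frac{M}{(1-q)^k}\quad(k=2,3),\qquad |A^{(k)}(q)|\le\frac{CM}{(1-q)^k}\quad(k=4,5).
\end{equation}
In particular, $V$ is strictly convex.

\begin{lemma}\label{lem.mode}
Let $n\ge n_0$. The function $V$ has a minimizer $q_0\in(q_*,1)$, and $s=V''(q_0)^{-1/2}$ satisfies $s\asymp s_*\asymp(1-q_0)/\sqrt M$. If $N\ge3$, then
\[
q_0\asymp\theta,\qquad \frac{q_0-q_*}{s_*}\asymp\frac{\sqrt N}{\theta\sqrt n},\qquad \left|\frac s{s_*}-1\right|\le\frac C{n\theta^2}.
\]
If $N=2$, then $(q_0-q_*)/s_*\asymp n^{-1/2}$ and $|s/s_*-1|\le C/n$.
\end{lemma}

The last lemma describes two errors which no change of location and scale can remove.

\begin{lemma}\label{lem.distance}
Let $X$ be a random variable with distribution function $F$.

{\rm(i)} Let $a_3,a_4\in\R$, $a=|a_3|+|a_4|$, and
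\[
G(z)=\int_{-\infty}^z\left(1-\frac{a_3}6x^3-\frac{a_4}{24}(x^4-3)\right)\varphi(x)\dx x.
\]
Then $\|G-\Phi\|\le Ca$ and $d(X)\ge ca-Ca^2-\|F-G\|$.

{\rm(ii)} Let $\lambda\ge0$ and $K\ge1$. Suppose that $X\ge-\lambda$, that $X$ has a density bounded by $Ke^{-|x|/K}$, and that $\|F-\Phi\|\le K\Phi(-\lambda)$. Then $d(X)\ge c(K)\Phi(-\lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Let $X=(Q-q_0)/s$, with distribution function $F$ and density $\den_X$. Then $d(X)=d(W_n)$. Put
\[
U(x)=V(q_0+sx)-V(q_0),\qquad a_k=U^{(k)}(0),
\]
with $U=\infty$ where $q_0+sx\notin(0,1)$. The function $U$ is convex, $U(0)=U'(0)=0$, and $U''(0)=1$. We assume $N\ge3$ in Steps 1--3, so that $\nu/3\le\nu-1\le\nu$.

\smallskip
\emph{Step 1: expansion of the density.} Let
\[
L=\frac{q_0(1-q_0)}{2s},\qquad \rho=\frac1M+\frac{\nu}{L^4},\qquad \alpha=|a_3|+\rho.
\]
By Lemma \ref{lem.mode}, $L\asymp\theta\sqrt M$, so $c\sqrt\nu\le L\le C\sqrt M$. If $|x|\le L$ and $q=q_0+sx$, then $q\asymp q_0$ and $1-q\asymp1-q_0$. For such $x$, \eqref{A} gives
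\[
U''(x)\asymp1,\qquad |U^{(k)}(x)|\le C(M^{1-k/2}+\nu L^{-k})\quad(k=3,4,5).
\]
Thus $\alpha\le C/L$, while $|U^{(4)}|\le C\rho$ and $|U^{(5)}|\le C\rho/L$ on $[-L,L]$. Also $U(x)\asymp x^2$ there, and convexity gives $U(x)\ge c|x|-C$ on $\R$. Consequently,
\begin{equation}\label{tails}
\int e^{-U}\asymp1,\qquad \den_X(x)\le Ce^{-c|x|},\qquad \PP(X>0)\ge c.
\end{equation}

Let $R(x)=U(x)-x^2/2$. On $[-L,L]$, Taylor's formula shows that $|R|\le C\alpha(|x|^3+x^4)$ and that $R$ differs from $a_3x^3/6+a_4x^4/24$ by at most $C\rho|x|^5/L$. Since
\[
|e^{-U}-e^{-x^2/2}(1-R)|\le R^2\max\{e^{-U},e^{-x^2/2}\},
\]
we obtain
\begin{equation}\label{expU}
e^{-U(x)}=e^{-x^2/2}\left(1-\frac{a_3}6x^3-\frac{a_4}{24}x^4\right)+O\left(\frac\alpha Le^{-c|x|}\right).
\end{equation}
For $|x|>L$, the left side and the first term on the right are both $O(L^{-5}e^{-c|x|})$. As $L^{-4}\le\rho$, \eqref{expU} holds on all of $\R$. Integration gives $\int e^{-U}=\sqrt{2\pi}(1-a_4/8)+O(\alpha/L)$. Using Lemma \ref{lem.density} and $M^{-5}\le C\alpha/L$, we conclude that
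\begin{equation}\label{edgeworth}
\den_X(x)=\left(1-\frac{a_3}6x^3-\frac{a_4}{24}(x^4-3)\right)\varphi(x)+O\left(\frac\alpha Le^{-c|x|}\right).
\end{equation}
In particular,
\begin{equation}\label{upperX}
|F(z)-\Phi(z)|\le C\alpha e^{-c|z|},\qquad |\E X|+|\operatorname{Var}X-1|\le C\alpha.
\end{equation}

\smallskip
\emph{Step 2: the lower bound.} We first show that $|a_3|+|a_4|\asymp\alpha$. The upper estimate follows from Step 1, so it suffices to prove $|a_3|+|a_4|\ge c\rho$. Let $c_1$ be a small absolute constant. If $nq_0^4\le c_1$, then $q_0\le1/2$ and
\[
V^{(4)}(q_0)=6(\nu-1)q_0^{-4}+O(M)\ge\nu q_0^{-4},
\]
whence $a_4\ge c\nu L^{-4}\ge c\rho$. If $nq_0^4>c_1$, then $\rho\le C/M$ and $nq_0^3\ge cn^{1/4}$. For $n\ge n_0$ this gives
\[
V'''(q_0)=A'''(q_0)-2(\nu-1)q_0^{-3}\ge A'''(q_0)/2,
\]
whence $a_3\ge cM^{-1/2}\ge c\rho$.

By \eqref{edgeworth} and Lemma \ref{lem.distance}(i), $d(X)\ge c\alpha-C\alpha/L$. This is at least $c\alpha/2$ when $L$ exceeds an absolute constant $L_0$. If $L\le L_0$, then $q_0\le Cn^{-1/2}\le1/2$, so $X\ge-q_0/s\ge-4L_0$. Lemma \ref{lem.distance}(ii) then applies with $\lambda=4L_0$ and an absolute $K$, and gives $d(X)\ge c\ge c'\alpha$. Together with \eqref{upperX}, this proves
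\begin{equation}\label{dalpha}
d(W_n)\asymp\alpha\asymp|a_3|+\frac1{nN}+\frac1{Nn^2\theta^4}.
\end{equation}
By \eqref{tails}, $|\E X|\le C$ and $\operatorname{Var}X\asymp1$. Therefore \eqref{standardized} follows from \eqref{upperX}, \eqref{dalpha} and the elementary bound
\begin{equation}\label{shift}
|\Phi(u+vz)-\Phi(z)|\le C(|u|+|v-1|)e^{-|z|}\qquad(|u|\le C,\ v\asymp1).
\end{equation}

\smallskip
\emph{Step 3: the size of $a_3$.} The function
\[
q^3V'''(q)=q^3A'''(q)-2(\nu-1)
\]
does not depend on $\beta$. By \eqref{A}, its derivative is $\asymp Mq^2$ on $(0,c_2]$ for some absolute $c_2\le1/2$, and $V'''(q)\asymp M(1-q)^{-3}$ on $[c_2,1)$ for $n\ge n_0$. Thus $V'''$ has a single zero $\hat q$, with $\hat q\asymp n^{-1/3}$, and
\begin{equation}\label{a3}
\hat q^3=\frac{2(\nu-1)}{MJ'''(0)}\left(1+O(n^{-1/3})\right),\qquad |a_3|\asymp\frac1{\sqrt M}\left|1-\frac{\hat q^3}{q_0^3}\right|.
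\end{equation}
The equation $V'(q_0)=0$ reads $\kappa=k(q_0)$, where
\[
k(q)=J'(q)-\frac{h'(q)+(\nu-1)/q}{M},\qquad k'=V''/M>0.
\]
Define $\hat\beta=Nk(\hat q)$. Then $\hat\beta/N=1+J''(0)\hat q+O(n^{-2/3})$, which is \eqref{betahat} by \eqref{Jzero} and \eqref{a3}. In particular, $\hat\beta>N$ and $\hat\theta\asymp\hat q$.

If $q_0\le c_2$, then $q_0$ and $\hat q$ lie in $[cn^{-1/2},c_2]$, where $k'\asymp1$ and $k\le C$. Hence $|q_0-\hat q|\asymp|\theta-\hat\theta|$, and
\[
\left|1-\frac{\hat q^3}{q_0^3}\right|\asymp\frac{|q_0-\hat q|(q_0+\hat q)^2}{q_0^3}\asymp\frac{|\theta-\hat\theta|(\theta+\hat\theta)^2}{\theta^3}\asymp\left|1-\frac{\hat\theta^3}{\theta^3}\right|.
\]
If $q_0>c_2$, the first and last expressions are both $\asymp1$. So $|a_3|$ is comparable with the first term in \eqref{main3}.

When $\theta\ge2\hat\theta$, that term is at least $c(nN)^{-1/2}$. When $\theta<2\hat\theta$, the second term in \eqref{main3} is at least $cN^{-1}n^{-2/3}$. The term $1/(nN)$ can therefore be dropped from \eqref{dalpha}, which proves \eqref{main3}. The same two estimates, and the choice $\beta=\hat\beta$, prove \eqref{barrier} for $N\ge3$.

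\smallskip
\emph{Step 4: the case $N=2$.} Now $M=n$ and $V$ has no logarithmic term. Put $\lambda=q_0/s$ and $L=(1-q_0)/(2s)\asymp\sqrt n$. By \eqref{A}, $a_3\asymp n^{-1/2}$, and on $\{x>-\lambda,\ |x|\le L\}$ we have $U''\asymp1$ and $|U^{(4)}|\le C/n$. The argument of Step 1, stopped one order earlier, gives \eqref{tails} and
\begin{equation}\label{xy}
\den_X(x)=\frac{\mathbf 1(x>-\lambda)}{Z}\left[\left(1-\frac{a_3}6x^3\right)\varphi(x)+O\left(\frac{e^{-c|x|}}n\right)\right],\qquad Z=\Phi(\lambda)+O(n^{-1/2}).
\end{equation}
Let $\varepsilon=\Phi(-\lambda)$. By the Cauchy--Schwarz inequality,
\[
a_3\int_{-\infty}^{-\lambda}|x|^3\varphi(x)\dx x\le C\sqrt{\varepsilon/n}\le C(\varepsilon+1/n).
\]
Hence $Z=1+O(\varepsilon+1/n)$ and $\|F-G\|\le C(\varepsilon+1/n)$, where $G$ is as in Lemma \ref{lem.distance}(i) with $a_4$ replaced by $0$. That lemma yields
\[
cn^{-1/2}-C\varepsilon\le d(X)\le\|F-\Phi\|\le C(n^{-1/2}+\varepsilon).
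\]
If $\varepsilon\sqrt n$ is below a small absolute constant, this gives $d(X)\asymp n^{-1/2}$. Otherwise Lemma \ref{lem.distance}(ii) gives $d(X)\ge c\varepsilon$. In both cases $d(X)\asymp n^{-1/2}+\varepsilon$. Finally, Lemma \ref{lem.mode}, \eqref{WQ} and \eqref{shift} show that $|\varepsilon-\Phi(-\sqrt n/B)|\le Cn^{-1/2}$. This proves \eqref{main2}. Taking $\beta=3$ completes the proof of \eqref{barrier}.
\end{proof}

\section{Applications}\label{sec.appl}

We now keep the normalization of Theorem \ref{thm.TT}. In the notation of Section \ref{sec.proof},
\begin{equation}\label{Y}
Y:=W_n/B=u+vX,\qquad u=(q_0-q_*)/s_*,\quad v=s/s_*.
\end{equation}

\subsection{The best constant}
For $p\ge0$, let
\[
D_p=\sup_{z\in\R}(1+|z|)^p|\PP(W_n/B\le z)-\Phi(z)|,\qquad \delta=\frac{\sqrt N}{1+(1-N/\beta)\sqrt n}.
\]
The smallest constant allowed in \eqref{TT} is $\sup_{n\ge1}\sqrt nD_p$.

\begin{theorem}\label{thm.constant}
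Let $N\ge2$ and $\beta>N$. For $p\ge0$ and $n\ge n_0$,
\begin{equation}\label{Dp}
D_p\asymp_p
\begin{cases}
\delta(1+\delta)^{p-1}&\text{if }N\ge3,\\
n^{-1/2}+(1+\sqrt n/B)^p\,\Phi(-\sqrt n/B)&\text{if }N=2.
\end{cases}
\end{equation}
For $p\ge1$,
\begin{equation}\label{best}
\sup_{n\ge1}\sqrt n\,D_p\asymp_p\frac{N^{p/2}\beta}{\beta-N}.
\end{equation}
\end{theorem}

\begin{proof}
Let $N\ge3$. By Lemma \ref{lem.mode}, $u\asymp\delta$, $v\asymp1$ and $|v-1|\le C\delta^2$. Also $\alpha\le C/L\le C\delta$. For $\delta\le1$, the upper bound in \eqref{Dp} follows from \eqref{upperX} and \eqref{shift}. For $\delta>1$, it follows from \eqref{tails} and Markov's inequality in the form
\begin{equation}\label{markov}
D_p\le\E(1+|Y|)^p+C(p).
\end{equation}
For the lower bound, take $z=u$ and use \eqref{upperX} to get $D_0\ge\Phi(u)-1/2-C\alpha$. Since $\alpha\le Cd(W_n)\le CD_0$ by \eqref{dalpha}, we obtain
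\[
D_p\ge D_0\ge c\min\{1,\delta\}.
\]
If $\delta$ exceeds a large absolute constant, then \eqref{tails} gives $\PP(Y>u)-\Phi(-u)\ge c$, so $D_p\ge cu^p$. This proves \eqref{Dp} for $N\ge3$.

Let $N=2$ and $\lambda_*=\sqrt n/B$. The lower bound follows from \eqref{main2} and $\PP(Y\le-\lambda_*)=0$. By \eqref{xy} and Lemma \ref{lem.mode}, the density of $Y$ is
\[
\mathbf 1(x>-\lambda_*)\varphi(x)/\Phi(\lambda_*)+O(n^{-1/2}e^{-c|x|}).
\]
The distribution function of the first term differs from $\Phi(z)$ by $\Phi(z)$ for $z\le-\lambda_*$, and by $\Phi(-\lambda_*)\Phi(-z)/\Phi(\lambda_*)$ for $z>-\lambda_*$. After multiplication by $(1+|z|)^p$, both are at most $C(p)(1+\lambda_*)^p\Phi(-\lambda_*)$. This completes the proof of \eqref{Dp}.

We turn to \eqref{best} and write $\eta=1-N/\beta$. For $N\ge3$, we have $\sqrt n\,\delta\le\sqrt N/\eta$ and $\delta\le\sqrt N$. Both are equalities up to absolute factors when $n=\lceil n_0/\eta^2\rceil$. For $N=2$, the identity $\sqrt n=B\lambda_*$ gives $\sqrt nD_p\le C(p)(1+B)$, and this order is attained at $n=\max\{n_0,\lceil B^2\rceil\}$. Here $1+B\asymp1/\eta$ by \eqref{WQ} and Lemma \ref{lem.J}. Thus \eqref{best} holds for the supremum over $n\ge n_0$.

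It remains to show that $D_p\le C(p)N^{p/2}$ for $n<n_0$. Let $\Sigma=\sum_{j\ge2}(1-\langle\sigma_1,\sigma_j\rangle)$. Since $n^2(1-Q)=\sum_{i<j}|\sigma_i-\sigma_j|^2$, we have
\[
\beta\Sigma/n\le M\kappa(1-Q)\le\beta\Sigma.
\]
Under $\mu^{\otimes n}$, the mean of $e^{-x\Sigma}$ is $(e^{-x}\psi(x))^{n-1}$. Lemma \ref{lem.J} gives $1-f\le1-f^2\le2T\le2N/x$. Hence, under the Gibbs measure,
\[
\E e^{M\kappa(1-Q)/2}\le\exp\left((n-1)\int_{\beta/(2n)}^{\beta}(1-f(x))\dx x\right)\le(2n)^{4M}.
\]
Jensen's inequality gives $\E e^{\kappa(1-Q)/2}\le(2n_0)^4$. By \eqref{WQ} and Lemma \ref{lem.J}, $|Y|\le C\sqrt N(1+\kappa(1-Q))$. The required bound now follows from \eqref{markov}.
\end{proof}

\begin{remark}
Let $n\to\infty$, with $N$ and $\beta>N$ depending on $n$. By \eqref{Dp}, $W_n/B$ converges to the standard normal law if and only if $n(1-N/\beta)^2/N\to\infty$. If $N\ge3$, $\beta\ge2N$ and $n\ge n_0$, its Kolmogorov error has order $\min\{1,\sqrt{N/n}\}$, whereas normalization by the exact mean and variance gives $(nN)^{-1/2}$. A large dimension thus harms the first normalization and helps the second.
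\end{remark}

\subsection{The best Gaussian weight}

\begin{theorem}\label{thm.weight}
Fix $N\ge2$ and $\beta>N$, and let $\gamma_*=B^2(2\log\psi(b)-b^2/\beta)$. Then $0<\gamma_*<1$, and
\[
\sup_{n\ge1}\ \sup_{z\in\R}\ \sqrt n\,e^{\gamma z^2/2}\,|\PP(W_n/B\le z)-\Phi(z)|<\infty
\]
if and only if $\gamma\le\gamma_*$.
\end{theorem}

\begin{proof}
In this proof, constants may depend on $N$ and $\beta$. Put $J_*(q)=J(q)-J(q_*)-\kappa(q-q_*)$ and
\[
\omega(q)=\frac{2J_*(q)}{J''(q_*)(q-q_*)^2}=\frac2{J''(q_*)}\int_0^1(1-t)J''(q_*+t(q-q_*))\dx t.
\]
By Lemma \ref{lem.J}, $\omega$ is positive and strictly increasing on $[0,1)$, and $\omega(q_*)=1$. Since $\nu J_*(0)=\log\psi(b)-b^2/(2\beta)$ and $\nu J''(q_*)q_*^2=B^{-2}$, we have $\omega(0)=\gamma_*$. Hence $0<\gamma_*<1$.

Write $q=q_*+s_*x$ and $w(q)=(q/q_*)^{\nu-1}e^{h(q)-h(q_*)}$. By Lemma \ref{lem.density}, the density $\den_Y$ is, up to a factor $1+O(n^{-5})$, proportional to
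\[
r_n(x)=w(q)e^{-MJ_*(q)}=w(q)e^{-\omega(q)x^2/2},
\]
where we set $r_n=0$ if $q\notin(0,1)$. We claim that for large $n$ and all $x$,
\begin{equation}\label{local}
|r_n(x)-e^{-x^2/2}|\le Cn^{-1/2}(1+|x|)e^{-\gamma_*x^2/2}.
\end{equation}

Fix $\eta>0$ with $[q_*-\eta,q_*+\eta]\subset(0,1)$. On this interval, $w(q)$ and $\omega(q)$ are $1+O(|x|/\sqrt n)$. The left side of \eqref{local} is then at most $Cn^{-1/2}(1+|x|^3)e^{-\omega(q_*-\eta)x^2/2}$, which suffices because $\omega(q_*-\eta)>\gamma_*$.

Outside the interval, $|x|\ge c\sqrt n$, so it is enough to show $r_n(x)\le e^{-\gamma_*x^2/2}$. For $0<q<q_*-\eta$, this follows from $w\le1$. For $q_*+\eta<q<1$, integrate the bounds $(\log w)'(t)\le C/(1-t)$ and $J_*'(t)\ge c(t-q_*)/(1-t)$ over $[q_*,q]$. This gives $\log w(q)\le CJ_*(q)$, so $r_n(x)\le e^{-(1-C/M)x^2/2}$. The claim follows.

After normalization, \eqref{local} gives the same bound for $|\den_Y-\varphi|$. Integrating over $(-\infty,z]$ if $z\le0$, and over $(z,\infty)$ otherwise, proves the assertion for $\gamma=\gamma_*$ and large $n$. For each of the remaining $n$, the supremum over $z$ is finite because $Y$ is bounded and $\gamma_*<1$.

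Now let $\gamma>\gamma_*$. Choose $q\in(0,q_*)$ with $\omega(q)<\gamma$, and put $z_n=(q-q_*)/s_*$, a fixed negative multiple of $\sqrt n$. The formula for $\den_Y$ and the continuity of $J_*$ give
\[
\PP(Y\le z_n)\ge\exp\left(-(\omega(q)+o(1))z_n^2/2\right).
\]
Since $\omega(q)<1$, this dominates $\Phi(z_n)$. Since $\omega(q)<\gamma$, the weighted error at $z_n$ tends to infinity.
\end{proof}

\appendix
\section{}\label{sec.app}

This appendix contains the proofs of Lemmas \ref{lem.J}--\ref{lem.distance}. We use the product formula $\psi(x)=\prod_k(1+x^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function of the first kind of order $\nu-1$. They satisfy $j_k>\max\{\nu-1,2\}\ge N/3$; see \cite[Chapter XV]{Wa}. With $y=(x/N)^2$ and $b_k=j_k^2/N^2\ge1/9$, put
\begin{equation}\label{g}
\ell(y)=\frac1\nu\log\psi(N\sqrt y),\qquad g(y)=\ell'(y)=\frac1\nu\sum_k\frac1{b_k+y}.
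\end{equation}
The definitions and \eqref{riccati} give
\begin{equation}\label{identities}
T=g,\qquad \Lambda=g+2yg',\qquad q=yg^2=1-g-\frac{yg'}\nu,\qquad \frac{\mathrm{d}q}{\mathrm{d}y}=T\Lambda.
\end{equation}
For $y\ge0$ we have $g'<0$, and $\Lambda>0$ because $f'$ is a variance. The first proof uses a sign argument for the Riccati equation, a standard device for Bessel ratios (see, e.g., \cite{SS}).

\begin{proof}[Proof of Lemma \ref{lem.J}]
Regard $q$ as a smooth function of $T\in(0,1]$, and denote derivatives in $T$ by dots. Then $\dot q<0$. Put
\[
\Delta=q+T-1=-yg'/\nu,\qquad P=2q-T\dot q>2q.
\]
For $T<1$ we have $\Delta>0$ and $\dot y/y=-1/(\nu\Delta)$. Since $y=q/T^2$, this says that $\nu\Delta P=Tq$. In particular, $\nu\Delta<T/2$. Differentiating the identity twice gives
\begin{align}
\nu\dot\Delta P&=q+(T-\nu\Delta)\dot q+\nu\Delta T\ddot q,\label{first}\\
\nu\left(\ddot qP+2\dot\Delta(\dot q-T\ddot q)-\Delta T\dddot q\right)&=2\dot q+T\ddot q.\label{second}
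\end{align}
At $T=1$, where $q=\Delta=0$, these equations yield
\begin{equation}\label{atone}
\dot q(1)=-1-1/\nu,\qquad \ddot q(1)=4\dot q(1)/(\nu+2)<0.
\end{equation}

By \eqref{first}, $\nu\dot\Delta<1/2$ wherever $\ddot q\le0$. At a zero of $\ddot q$ in $(0,1)$, \eqref{second} would therefore give
\[
\nu\Delta T\dddot q=2\dot q(\nu\dot\Delta-1)>0.
\]
But $\dddot q\le0$ at the largest such zero, by \eqref{atone}. So $\ddot q<0$ and $\nu\dot\Delta<1/2$ on all of $(0,1]$. It follows that
\[
-2\le\dot q(1)\le\dot q=\dot\Delta-1<1/N-1\le-1/2.
\]
Hence $T(q)$ is concave, $-2\le T'\le-1/2$, $T\asymp1-q$, $1-T\asymp q$ and $P\asymp1$. From $\Lambda=T-2\nu\Delta=-T^2\dot q/P$ and $y=q/T^2$, we also get
\begin{equation}\label{Lambda}
\Lambda\asymp T^2,\qquad \Lambda'(q)<0,\qquad 1+y\asymp T^{-2}.
\end{equation}
The formulas $J''=-T'/T^2$ and $J'''=2(T')^2/T^3-T''/T^2$ now give the lower bounds in the lemma. With \eqref{atone}, they also give \eqref{Jzero}.

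For the upper bounds we pass to complex $y$. Fix $q_1\in[0,1)$, with corresponding values $y_1,T_1,\Lambda_1$. By \eqref{g}, $|g(y)|\le2T_1$ for $|y-y_1|\le(1+y_1)/18$. We apply Cauchy's estimates on successively smaller discs of radius $\asymp T_1^{-2}$ about $y_1$. First, $|g-T_1|\le T_1/2$ and $|yg'|\le CT_1$. By \eqref{identities}, $|1-q|\le CT_1$, so $|T\Lambda|=|\mathrm{d}q/\mathrm{d}y|\le CT_1^3$ and $|\Lambda|\le CT_1^2$. Thus, on a disc $\Omega=\{|y-y_1|<cT_1^{-2}\}$,
\begin{equation}\label{complex}
|T/T_1-1|\le1/2,\qquad |\Lambda/\Lambda_1-1|\le1/2.
\end{equation}
The map $w\mapsto(q(y_1+wT_1^{-2})-q_1)/T_1$ is bounded by $C$ for $|w|<c$, and its derivative at $0$ is $\asymp1$. So $q(y)$ has an analytic inverse on a disc
\[
\mathcal D=\{|q-q_1|<c(1-q_1)\},
\]
with values in the disc concentric with $\Omega$ and of half its radius. On $\mathcal D$ we have $|J'|=1/|T|\le2/T_1$, and Cauchy's estimates complete the proof.
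\end{proof}

Two auxiliary results are needed for Lemma \ref{lem.density}. The first bounds the characteristic function of a tilted spin.

\begin{lemma}\label{lem.cf}
Let $\zeta>0$, and let $T$ and $\Lambda$ correspond to $y=\zeta^2$. If $t\in\R$, $r\ge0$ and $z^2=(\zeta+it)^2-r$, then
\[
|\psi(Nz)|/\psi(N\zeta)\le\left(1+c(\Lambda t^2+Tr)\right)^{-cN}.
\]
\end{lemma}

\begin{proof}
We first show that for all $\zeta\ge0$, with $\tau=|t|/(1+\zeta)$,
\begin{equation}\label{onedim}
|\psi(N(\zeta+it))|/\psi(N\zeta)\le(1+\tau^2)^{-cN}.
\end{equation}
We may assume $t\ge0$. Let $w=1-u^2$. For $\lambda\ge0$, let $\E_\lambda$ refer to the probability density proportional to $w^{(N-3)/2}e^{N\zeta u-\lambda w}$ on $(-1,1)$. The derivative of $uw^{(N-1)/2}e^{N\zeta u-\lambda w}$ has integral zero, so
\[
(N-1)(1-\E_\lambda w)=\E_\lambda\left(w(1+N\zeta u+2\lambda u^2)\right)\le(1+N\zeta+2\lambda)\E_\lambda w.
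\]
Thus $\E_\lambda w\ge(N-1)/(N+N\zeta+2\lambda)$. Integrating in $\lambda$ gives
\[
\E_0e^{-\lambda w}\le\left(1+\frac{2\lambda}{N(1+\zeta)}\right)^{-(N-1)/2}.
\]

The function $\psi(\xi)$ is a constant multiple of $\int_{-1}^1e^{\xi u}(1-u^2)^{(N-3)/2}\dx u$. Move the path to $u+i\eta w$, where $\eta=\min\{\tau,1\}/8$. This multiplies $1-u^2$ by $(1-i\eta(1+u))(1+i\eta(1-u))$, whose modulus lies in $[1,e^{2\eta^2}]$. The Jacobian has modulus at most $e^{2\eta^2}$. So the left side of \eqref{onedim} is at most
\[
e^{N\eta^2}\E_0e^{-Nt\eta w}\le e^{N\eta^2}(1+2\eta\tau)^{-N/4}\le(1+2\eta\tau)^{-N/8},
\]
where we used $\log(1+2\eta\tau)\ge\log(1+16\eta^2)\ge8\eta^2$. This implies \eqref{onedim}.

In general, write $z=\zeta_1+it_1$. Since $\psi$ is even, we may take $\zeta_1\ge0$. Comparing real and imaginary parts of $z^2$ gives $\zeta_1t_1=\zeta t$, $\zeta_1\le\zeta$, and
\[
r=(\zeta^2-\zeta_1^2)+(t_1^2-t^2),\qquad t_1^2-t^2=t_1^2(\zeta^2-\zeta_1^2)/\zeta^2.
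\]
Put $E_1=T(\zeta^2-\zeta_1^2)$ and $E_2=t_1^2/(1+\zeta)^2$. By \eqref{Lambda}, $\Lambda t^2\le CE_2$. Also, $T(t_1^2-t^2)$ is at most $4E_2$ if $\zeta\le1$, and at most $4E_1E_2$ if $\zeta>1$. Hence
\[
(1+E_1)(1+E_2)\ge1+c(\Lambda t^2+Tr).
\]
By concavity of $\ell$, $\psi(N\zeta_1)/\psi(N\zeta)\le e^{-\nu E_1}$. By \eqref{onedim}, $|\psi(Nz)|/\psi(N\zeta_1)\le(1+E_2)^{-cN}$. Multiplying these bounds proves the lemma.
\end{proof}

Let $G_1,\dots,G_N$ be independent standard normal variables, and put $\xi_1=G_1/\sqrt N$ and $\xi_2=(G_2^2+\dots+G_N^2)/N$. For $R\ge2$, define
\[
\mathcal E(H)=\E\left(e^{\nu H(\xi_1,\xi_2)}\,\middle|\,|\xi_1|\le R,\ \xi_2\le R\right).
\]
The conditioning event has probability $\pi_R\ge1/2$, since $\E(\xi_1^2+\xi_2)=1$.

\begin{lemma}\label{lem.zero}
There is an absolute constant $\eta_0>0$ with the following property. If $H$ is analytic and $|H|\le\eta_0$ on the complex bidisc $\{|u|<2R,\ |v|<2R\}$, then $\mathcal E(H)\ne0$.
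\end{lemma}

\begin{proof}
The density of $(\xi_1,\xi_2)$ is $c_Nv^{-3/2}e^{\nu\Psi_0(u,v)}$, where $\Psi_0=-u^2+\log v-v+1$ and $c_N\asymp\nu$ by Stirling's formula. Let $\Psi=\Psi_0+H$. Near $(0,1)$, the derivatives of $H$ of order at most three are $O(\eta_0)$. Since $(0,1)$ is a nondegenerate critical point of $\Psi_0$, the function $\Psi$ has a complex critical point $w_0=(0,1)+O(\eta_0)$. Moreover, $\Psi(w_0)=O(\eta_0)$, and for small real $t=(t_1,t_2)$,
\begin{equation}\label{saddle}
\Psi(w_0+t)=\Psi(w_0)-t_1^2-t_2^2/2+O\left((\eta_0+|t|)|t|^2\right).
\end{equation}

Let $\mathcal K$ be a real square centered at $(0,1)$ whose side is a small absolute constant, and take $\eta_0$ small in terms of this side. By Chernoff's bound, the complement of $\mathcal K$ contributes $O(e^{-c\nu})$ to $\pi_R\mathcal E(H)$. Apply Cauchy's theorem in each variable to translate $\mathcal K$ so that its center is $w_0$. The additional integrals are over points within $O(\eta_0)$ of $\partial\mathcal K$, where $\operatorname{Re}\Psi\le-c$. Using \eqref{saddle} on the translated square, we find
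\[
\pi_R\mathcal E(H)=\frac{\sqrt2\,\pi c_N}{\nu}\,e^{\nu\Psi(w_0)}\left(1+O(\eta_0+\nu^{-1/2})\right)+O(\nu e^{-c\nu}).
\]
This is nonzero if $\eta_0$ is small and $\nu$ exceeds an absolute constant $\nu_0$. Decrease $\eta_0$ so that $\nu_0\eta_0\le1$. Then $\operatorname{Re}e^{\nu H}>0$ for $\nu\le\nu_0$, which settles the remaining cases.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.density}]
Let $0<q<1$ and $\zeta=\sqrt y$. Tilt $\mu$ by $e^{N\zeta\langle e_1,\sigma\rangle}$. The tilted spin has mean $\zeta Te_1=\sqrt q\,e_1$ and covariance matrix $\mathbf C=N^{-1}\operatorname{diag}(\Lambda,T,\dots,T)$. Let $\chi$ be its characteristic function after centering. For $t\in\R$ and $t'\in\R^{N-1}$, rotation invariance and analytic continuation give
\[
\chi(Nt,Nt')=e^{-iN\zeta Tt}\,\frac{\psi(Nz)}{\psi(N\zeta)},\qquad z^2=(\zeta+it)^2-|t'|^2.
\]
By Lemma \ref{lem.cf}, $\chi^n$ is integrable for $n\ge n_0$. Apply Fourier inversion at the point $n\sqrt q\,e_1$, undo the tilt, and pass to polar coordinates. This shows that under $\mu^{\otimes n}$ the density of $Q$ is proportional to
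\begin{equation}\label{inversion}
\frac{q^{\nu-1}e^{-MJ(q)}}{\Lambda^{1/2}T^{(N-1)/2}}\,\mathcal I(q),\qquad \mathcal I(q)=(2\pi)^{-\nu}\int_{\R^N}\chi\left((n\mathbf C)^{-1/2}\omega\right)^n\dx\omega.
\end{equation}
Put $u=\omega_1/\sqrt N$, $v=(\omega_2^2+\dots+\omega_N^2)/N$ and $R=n^{1/12}$. We split $\mathcal I$ according to whether $(u,v)$ lies in the box $\{|u|\le R,\ v\le R\}$.

Outside the box, $w=u^2+v>R$. By Lemma \ref{lem.cf}, the modulus of the integrand is at most $(1+cw/n)^{-cnN}$. Since $(1+a/k)^k$ increases with $k$, this is at most $(C/w)^{100N}$ for $n\ge n_0$. So this part of $\mathcal I$ is bounded by
\begin{equation}\label{outside}
\frac{\nu^\nu}{\Gamma(\nu)}\int_R^\infty w^{\nu-1}(C/w)^{200\nu}\dx w\le(CR^{-199})^\nu\le n^{-10\nu}.
\end{equation}

Inside the box, the integrand is $\exp(M\Theta(u/\sqrt n,v/n))$, where
\[
\Theta(\tau,r)=\ell\left(\left(\zeta+\frac{i\tau}{\sqrt\Lambda}\right)^2-\frac rT\right)-\ell(\zeta^2)-\frac{2i\zeta T\tau}{\sqrt\Lambda}.
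\]
Fix $q_1\in[0,1)$, and now allow $q$ to range over the complex disc $\mathcal D$ from the proof of Lemma \ref{lem.J}, with $\zeta$ either square root of $y$. For complex $\tau,r$ of modulus at most a small $c$, the argument of $\ell$ stays in $\Omega$, by \eqref{Lambda} and \eqref{complex}. The second derivative of $\ell(\zeta^2)$ in $\zeta$ is $2\Lambda$, so \eqref{complex} gives
\[
|\partial_r\Theta(\tau,r)|\le3,\qquad |\partial_\tau^2\Theta(\tau,0)|\le6.
\]
At the origin, $\Theta=\partial_\tau\Theta=0$, $\partial_r\Theta=-1$ and $\partial_\tau^2\Theta=-2$. Therefore $|\Theta|\le C$, and on a smaller bidisc
\[
\Theta(\tau,r)=-\tau^2-r+O(|\tau|^3+|\tau r|+|r|^2).
\]
It follows that $H_q(u,v)=n\Theta(u/\sqrt n,v/n)+u^2+v$ satisfies $|H_q|\le Cn^{-1/4}$ for $|u|,|v|<2R$. For real $q$, the box contributes exactly $\pi_R\mathcal E(H_q)$ to $\mathcal I(q)$.

Changing the sign of $\zeta$ has the same effect on $H_q$ as changing the sign of $u$. Hence $\mathcal E(aH_q)$ is even in $\zeta$, and so it is analytic in $(a,q)$ on $\{|a|<2\}\times\mathcal D$. For $n\ge n_0$ it has no zeros there, by Lemma \ref{lem.zero}. Take its analytic logarithm which vanishes at $a=0$. The real part of this logarithm is at most $C\nu n^{-1/4}$. The Borel--Carath\'eodory inequality in the variable $a$ then shows that $h_1(q)=\log\mathcal E(H_q)$ satisfies $|h_1|\le C\nu n^{-1/4}$ on $\mathcal D$.

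For real $a$ and $q\in[0,1)$, the symmetry in $u$ shows that $\mathcal E(aH_q)$ is real, and hence positive. So $h_1$ is a well-defined real function on $[0,1)$, and Cauchy's estimates give
\begin{equation}\label{h1}
|h_1^{(k)}(q)|\le C\nu n^{-1/4}(1-q)^{-k},\qquad 0\le k\le5.
\end{equation}
By \eqref{outside} and $n^\nu\ge M$, we have $\mathcal I(q)=\pi_Re^{h_1(q)}(1+O(M^{-5}))$. Inserting this in \eqref{inversion} and multiplying by $e^{M\kappa q}$ gives the stated density, with
\[
h=h_1-\frac12\log\Lambda-\frac{N-1}2\log T.
\]
The upper bounds on the derivatives of $h$ follow from \eqref{h1}, \eqref{complex} and Cauchy's estimates. Finally, $\Lambda'<0$ and $-T'/T\ge c/(1-q)$, so $h'\ge c\nu/(1-q)$ for $n\ge n_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.mode}]
We have $V'(q_*)=-h'(q_*)-(\nu-1)/q_*<0$, and $V'(1-)=\infty$ by \eqref{A}. So the minimizer lies in $(q_*,1)$ and satisfies
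\[
M(J'(q_0)-J'(q_*))=h'(q_0)+(\nu-1)/q_0.
\]
By Lemma \ref{lem.J}, the left side is $\asymp M(q_0-q_*)/((1-q_0)(1-q_*))$. Therefore
\begin{equation}\label{gap}
\frac{q_0-q_*}{1-q_*}\asymp
\begin{cases}
1/(nq_0)&\text{if }N\ge3,\\
1/n&\text{if }N=2.
\end{cases}
\end{equation}
Let $N\ge3$. If $q_*\le1/2$, then $q_0(q_0-q_*)\asymp1/n$, so $q_0\asymp q_*+n^{-1/2}\asymp\theta$. If $q_*>1/2$, then $q_0\asymp1\asymp\theta$.

For every $N$, the ratio in \eqref{gap} is thus $O(n^{-1/2})$. Hence $1-q_0\asymp1-q_*$ and $s_*\asymp(1-q_0)/\sqrt M$, and \eqref{gap} gives the estimates for $(q_0-q_*)/s_*$. Finally,
\[
\frac{s_*^2}{s^2}=\frac{J''(q_0)}{J''(q_*)}-s_*^2h''(q_0)+\frac{(\nu-1)s_*^2}{q_0^2}.
\]
The first term is $1+O((q_0-q_*)/(1-q_*))$ and the second is $O(1/n)$. The third vanishes for $N=2$, and lies between $0$ and $C/(n\theta^2)\le C$ for $N\ge3$. The remaining assertions follow.
\end{proof}

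\begin{proof}[Proof of Lemma \ref{lem.distance}]
Write $\Phi_{u,v}(z)=\Phi((z-u)/v)$, so that $d(X)=\inf\|F-\Phi_{u,v}\|$. Evaluating at $z=u$ and $z=u+v$ shows that
\begin{equation}\label{parameters}
|u|+|v-1|\le C\|\Phi_{u,v}-\Phi\|\quad\text{whenever }\|\Phi_{u,v}-\Phi\|\le1/10.
\end{equation}

(i) Integration gives
\[
G(z)=\Phi(z)+\left(\frac{a_3}6(z^2+2)+\frac{a_4}{24}(z^3+3z)\right)\varphi(z),
\]
so $\|G-\Phi\|\le Ca$. It suffices to prove $\|G-\Phi_{u,v}\|\ge ca-Ca^2$, and we may assume that $a$ is small and $\|G-\Phi_{u,v}\|\le a$. Then $|u|+|v-1|\le Ca$ by \eqref{parameters}, and
\[
G(z)-\Phi_{u,v}(z)=\left(u+(v-1)z+\frac{a_3}6(z^2+2)+\frac{a_4}{24}(z^3+3z)\right)\varphi(z)+O(a^2).
\]
The coefficients of $z^2$ and $z^3$ are $a_3/6$ and $a_4/24$. The claim follows because all norms on the space of cubic polynomials are equivalent.

(ii) Let $\varepsilon=\Phi(-\lambda)$. We may restrict the infimum to pairs with $\|F-\Phi_{u,v}\|\le\varepsilon/5$, since the others already satisfy the bound. As $F(-\lambda)=0$, it is enough to show that $\Phi_{u,v}(-\lambda)\ge c(K)\varepsilon$.

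If $\lambda$ exceeds a large constant $\lambda_0(K)$, then \eqref{parameters} gives $|u|+|v-1|\le C(K)\varepsilon$. Since $\lambda^2\varepsilon$ is bounded, the standard Mills ratio estimates give the claim. If $\lambda\le\lambda_0(K)$, note that $F(u)\in[0.4,0.6]$ and $F(u+v)-F(u)\ge\Phi(1)-0.7>0.1$. The bound on the density then gives $|u|\le C(K)$ and $v\ge1/(10K)$, so $\Phi_{u,v}(-\lambda)\ge c(K)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Da} H. E. Daniels, \emph{Saddlepoint approximations in statistics}, Ann. Math. Statist. \textbf{25} (1954), 631--650.

\bibitem{Ei} P. Eichelsbacher, \emph{Stein's method for the annealed dilute Curie--Weiss model: Berry--Esseen bounds and a critical crossover}, arXiv:2611.35794, 2026.

\bibitem{EL} P. Eichelsbacher and M. L\"owe, \emph{Stein's method for dependent random variables occurring in statistical mechanics}, Electron. J. Probab. \textbf{15} (2010), 962--988.

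\bibitem{Ha} P. Hall, \emph{Rates of convergence in the central limit theorem}, Pitman, 1982.

\bibitem{Je} J. L. Jensen, \emph{Saddlepoint approximations}, Oxford University Press, 1995.

\bibitem{JHL} W. Jiang, P. Hou, and Z. Li, \emph{Quantitative Gaussian limits of periodic $O(N)$ models at and below the critical temperature}, arXiv:2611.14570, 2026.

\bibitem{Ka} A. Katsevich, \emph{Saddlepoint approximation and central limit theorem for densities in high dimensions}, arXiv:2510.21545, 2025.

\bibitem{KM} K. Kirkpatrick and E. Meckes, \emph{Asymptotics of the mean-field Heisenberg model}, J. Stat. Phys. \textbf{152} (2013), 54--92.

\bibitem{KN} K. Kirkpatrick and T. Nawaz, \emph{Asymptotics of mean-field $O(N)$ models}, J. Stat. Phys. \textbf{165} (2016), 1114--1140.

\bibitem{NP} I. Nourdin and G. Peccati, \emph{The optimal fourth moment theorem}, Proc. Amer. Math. Soc. \textbf{143} (2015), 3123--3133.

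\bibitem{SZ} Q.-M. Shao and Z.-S. Zhang, \emph{Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs}, Ann. Probab. \textbf{47} (2019), 61--108.

\bibitem{SS} H. C. Simpson and S. J. Spector, \emph{Some monotonicity results for ratios of modified Bessel functions}, Quart. Appl. Math. \textbf{42} (1984), 95--98.

\bibitem{TR} Y. Tang and N. Reid, \emph{Laplace and saddlepoint approximations in high dimensions}, arXiv:2107.10885, 2021.

\bibitem{TT19} L. V. Th\`anh and N. N. Tu, \emph{Error bounds in normal approximation for the squared-length of total spin in the mean field classical $N$-vector models}, Electron. Commun. Probab. \textbf{24} (2019).

\bibitem{TT25} L. V. Th\`anh and N. N. Tu, \emph{Non-uniform Berry--Esseen bounds for exchangeable pairs with applications to the mean-field classical $N$-vector models and Jack measures}, arXiv preprint, February 2025.

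\bibitem{Wa} G. N. Watson, \emph{A treatise on the theory of Bessel functions}, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}

\end{document}
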